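# The Lifetime of SIS Epidemics on Hierarchical Community Networks and on General Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We express the lifetime of the stochastic SIS epidemic through the endemic equilibrium $x$ of the deterministic SIS equation. The network may be any connected graph on $n$ vertices whose degrees are comparable and much larger than $\log n$, provided that $x$ is bounded away from $0$ and $1$. No expansion, randomness or geometry is assumed. We prove that the extinction time $T$ satisfies
$$\sum_i\bigl(-\log(1-x_i)-x_i\bigr)-o(n)\le\log \mathbb E T\le\sum_i-\log(1-x_i^2)+o(n).$$
The two sums differ by a factor of at most $2$, and neither can be improved. The error of the lower bound is at most a constant times the Laplacian energy of the force of infection. In particular, on every connected $d$-regular graph with $d\gg\log n$, the epidemic with infection rate $R/d$, $R>1$, lasts for time $\exp(n(\log R-1+1/R+o(1)))$, as it does on the complete graph. For networks sampled from an ultrametric graphon, the lifetime exponent forgets the hierarchy when the degrees are homogeneous. In the heterogeneous case the hierarchical eigenvalues and projectors control the error of the formula.

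## 1. Introduction

In the stochastic SIS model, or contact process, infected vertices recover and reinfect their neighbours at random. On a finite network the infection always disappears. An endemic state is therefore a state with a very long lifetime, and the basic quantitative problem is to compute that lifetime from the network.

### 1.1. Epidemics on ultrametric graphons

Morán Ledezma [1] introduced ultrametric graphons as models of nested communities and computed their Laplacian spectra. He asked how arbitrarily nested communities affect Markovian dynamics. For random walks, he found that hitting times collapse to functions of the degrees. For epidemics, he studied the deterministic SIS equation and contrasted homogeneous with heterogeneous hierarchies through its threshold and its endemic prevalence. That equation does not describe extinction above the threshold. The present paper treats the Markov process itself.

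### 1.2. Extinction times

On the complete graph with reproduction number $R>1$, one has $n^{-1}\log\mathbb ET\to\log R-1+1/R$; see Andersson and Djehiche [2]. With finitely many types, the exponent is described by a Hamilton–Jacobi equation of Freidlin–Wentzell type [3]. Clancy [4] solved it when the rate of a contact depends on the type of only one of the two individuals. This excludes undirected heterogeneous networks, for which Hindes and Schwartz [5] gave numerical solutions and approximations in limiting regimes.

The standard rigorous lower bound compares the number of infected vertices with a birth and death chain, using an isoperimetric inequality. See Ganesh, Massoulié and Towsley [6] and Cator and Don [7]. This bound deteriorates when the network has communities. The bounds for general graphs of Mountford, Mourrat, Valesin and Yao [8] and of Schapira and Valesin [9] require a rate per edge above the critical value of $\mathbb Z$, and they do not identify the exponent. Survival in particular community models is studied in [10, 11].

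## 2. Main results and organization

A *network* is a symmetric matrix $A=(a_{ij})_{i,j\le n}$ of nonnegative rates with zero diagonal. In the SIS process $\eta_t\in\{0,1\}^n$, an infected vertex recovers at rate $1$ and a healthy vertex $i$ is infected at rate $(A\eta_t)_i$. We identify $\eta_t$ with a subset of $V=\{1,\dots,n\}$. Let $T$ be the extinction time when $\eta_0=V$. Put
$$R_i=\sum_ja_{ij},\qquad a_*=\max_{i,j}a_{ij},\qquad \mathcal E(f)=\frac12\sum_{i,j}a_{ij}(f_i-f_j)^2 .$$

An *endemic equilibrium* is a stationary point $x\in(0,1)^n$ of $\dot z_i=(1-z_i)(Az)_i-z_i$. Its *force of infection* is
$$h_i:=(Ax)_i=\frac{x_i}{1-x_i}.\tag{1}$$
On a connected network it exists exactly when the largest eigenvalue of $A$ exceeds $1$, and it is then unique [12].

**Definition 2.1.** A sequence of networks with $n\to\infty$ is *$K$-admissible* if:

1. each network is connected, and its nonzero rates are at least $n^{-K}$;
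2. $R_i\le K$ for all $i$, and $a_*\log n\to0$;
3. the endemic equilibrium exists and $x_i\ge1/K$ for all $i$.

Define
$$\varphi(x)=-\log(1-x)-x,\qquad \mathcal V=\sum_i\varphi(x_i),\qquad I(R)=\varphi(1-1/R)=\log R-1+\frac1R .$$

**Theorem 2.2 (Lifetime formula).** *For every $K$-admissible sequence,*
$$\mathcal V-o(n)\le\log\mathbb ET\le\min\Bigl\{\sum_i-\log(1-x_i^2),\ \ \mathcal V+8K^3\mathcal E(h)\Bigr\}+o(n).$$
*The same bounds hold for $\log T$ with probability tending to $1$.*

Since $-\log(1-x^2)=\varphi(x)+\varphi(-x)\le2\varphi(x)$, the equilibrium always determines the exponent within a factor of $2$. It determines the exponent exactly when $\mathcal E(h)=o(n)$. For a regular graph $x_i=1-1/R$ is constant, which gives the following.

**Corollary 2.3 (Regular graphs).** *Fix $R>1$. On any sequence of connected $d$-regular graphs with $d/\log n\to\infty$ and infection rate $R/d$ per edge,*
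$$\frac1n\log\mathbb ET\longrightarrow\log R-1+\frac1R .$$

Thus expanders, tori with long-range edges, and long chains of near-cliques joined by a few edges all have the exponent of the complete graph. When $\mathcal E(h)$ is of order $n$ we do not identify the exact exponent. Proposition 8.4 shows that the factor $2$ cannot be reduced.

Section 3 collects standard facts and Section 4 proves the upper bounds. The lower bound takes three steps. Section 5 constructs a deterministic Lyapunov functional that tolerates errors in the force of infection. Section 6 uses it to bound the probability of extinction in polynomial time. Section 7 finds a random walk inside the epidemic and uses it to pass from polynomial to exponential times. Section 8 gives the applications to hierarchical networks.

## 3. The SIS process: a quick introduction

The following facts can be found in [13]. The process can be built from independent Poisson processes on $V\times\mathbb R$: recovery marks at rate $1$ on each vertex, and arrows $i\to j$ at rate $a_{ij}$. A *path* moves forward in time, may follow arrows, and avoids marks. The set $\eta_t$ consists of the endpoints at time $t$ of paths from $\eta_0\times\{0\}$.

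Events asserting the existence of paths are positively correlated, and so are their complements (Harris' inequality). Since $A$ is symmetric, the law of the construction is unchanged when time and all arrows are reversed. A process with smaller infection rates and larger recovery rates can be coupled to stay inside $\eta_t$. Restarting from $V$ at multiples of $t$, as in [8], gives
$$\mathbb ET\le t/\mathbb P(T\le t).\tag{2}$$

We write $\mathsf H(Q)$ for the relative entropy of $Q$ with respect to a reference law $P$. We use the inequalities
$$\mathsf H(Q)\ge\mathbb E_QF-\log\mathbb E_Pe^F,\qquad \log P(E)\ge-\frac{\mathsf H(Q)+\log2}{Q(E)}.\tag{3}$$
If $P$ is a product measure, then $\mathsf H(Q)$ is at least the sum of the relative entropies of the marginals of $Q$.

In Sections 4–7 the sequence is $K$-admissible. Then $K>1$, and (1) gives
$$\frac1K\le h_i\le R_i\le K,\qquad\frac1{1-x_i}\le K+1,\qquad\mathcal V\le Kn,\qquad na_*\ge\frac1K .$$

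## 4. Upper bounds and the Laplacian energy

**Proposition 4.1.** $\log\mathbb ET\le\sum_i-\log(1-x_i^2)+o(n)$.

*Proof.* Let $\rho_i(t)=\mathbb P(i\in\eta_t)$. By time reversal and independence, a path from time $0$ to time $2t$ passes through $(i,t)$ with probability $\rho_i(t)^2$. Harris' inequality gives
$$\mathbb P(T\le2t)\ge\prod_i\bigl(1-\rho_i(t)^2\bigr).$$
It also gives the known mean-field bound $\dot\rho_i\le(1-\rho_i)(A\rho)_i-\rho_i$; see [14].

Put $m(t)=1+Ke^{-t/2K}$. Initially $\rho_i<mx_i$ for all $i$. At a first time with $\rho_i=mx_i$ for some $i$, we would have
$$\dot\rho_i\le(1-mx_i)mh_i-mx_i=-m(m-1)h_ix_i<\dot m\,x_i ,$$
which is impossible. Hence $\rho_i(t)\le(1+K/n^2)x_i$ at $t=4K\log n$. Now apply (2). ∎

**Proposition 4.2.** $\log\mathbb ET\le\mathcal V+8K^3\mathcal E(h)+o(n)$.

*Proof.* We drive each vertex along the extinction path of a complete graph with equilibrium $x_i$. For $t\in\mathbb R$ put
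$$\theta_i=\frac1{1+e^{h_it}},\qquad z_i=x_i\theta_i,\qquad b_i=\frac{1-z_i}{1-x_i},\qquad c_i=\frac{z_i}{(1-z_i)(Az)_i}.$$
Then $\dot z_i=z_i-b_iz_i=c_i(Az)_i(1-z_i)-b_iz_i$.

Fix $\ell>0$. Let $P$ be the law of the SIS process on $[-\ell,\ell]$, started from independent states with means $z_i(-\ell)$. Let $Q$ have the same initial law, infection rates $c_i(A\eta)_i$ and recovery rates $b_i$. The factors $b_i,c_i$ lie between positive constants depending only on $K$ and $\ell$.

Couple the $Q$-process with independent two-state chains $\zeta_i$ having the same initial states, infection rates $c_i(Az)_i$ and recovery rates $b_i$. Then $\mathbb E\zeta_i=z_i$ and $\operatorname{Var}(A\zeta)_i\le Ka_*$. Under the basic coupling, $e(t)=\max_i\mathbb P(\eta_i(t)\ne\zeta_i(t))$ satisfies
$$e(t)\le C\int_{-\ell}^t\bigl(Ke(r)+\sqrt{Ka_*}\bigr)dr .$$
Gronwall's inequality gives $e(t)=o(1)$. Hence $\mathbb E_Q|(A\eta)_i-(Az)_i|=o(1)$, uniformly in $i$ and $t$. With $\iota(c)=c\log c-c+1$, Girsanov's formula yields
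$$\mathsf H(Q)=\int_{-\ell}^{\ell}\sum_i\bigl[(Az)_i(1-z_i)\iota(c_i)+z_i\iota(b_i)\bigr]dt+o(n).$$

Let $\bar\theta_i=\sum_ja_{ij}x_j\theta_j/h_i$, which is an average of the $\theta_j$. Let $D(u\|v)=u\log(u/v)-u+v$. Using $c_i=\theta_i/(\bar\theta_ib_i)$ and (1), the $i$th summand equals
$$-\dot z_i\log\frac{1-z_i}{1-x_i}+x_iD(\theta_i\|\bar\theta_i)+h_ix_i(1-\theta_i)(\bar\theta_i-\theta_i).$$
The first term is nonnegative, and its integral over $\mathbb R$ is $\varphi(x_i)$. By convexity, the second is at most $\sum_ja_{ij}D(\theta_i\|\theta_j)$. By symmetry, the sum of the third terms is $\frac12\sum_{i,j}a_{ij}x_ix_j(\theta_i-\theta_j)^2$. Finally,
$$D(\theta_i\|\theta_j)+\tfrac12(\theta_i-\theta_j)^2\le\max(\theta_i,\theta_j)\log^2\frac{\theta_i}{\theta_j}\le(h_i-h_j)^2t^2e^{-|t|/K}.$$
The last step uses $\partial_h\log\theta=-t(1-\theta)$, together with $\theta\le e^{-t/K}$ for $t\ge0$ and $1-\theta\le e^{t/K}$ for $t\le0$. Integration gives
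$$\mathsf H(Q)\le\mathcal V+8K^3\mathcal E(h)+o(n).$$

Put $\delta=e^{-\ell/2K}$. Since $\mathbb E_Q|\eta_\ell|\le\delta^2n+o(n)$, the event $E=\{|\eta_\ell|\le\delta n\}$ has $Q(E)\ge1-\delta-o(1)$. An infected vertex recovers within one unit of time, before sending any arrow, with probability at least $1/(2K+2)$. These events are independent for different vertices. By (3) and monotonicity,
$$-\log\mathbb P(T\le2\ell+1)\le\frac{\mathsf H(Q)+\log2}{1-\delta-o(1)}+\delta n\log(2K+2).$$
Apply (2) and let $\ell\to\infty$, noting that $\mathcal V+8K^3\mathcal E(h)=O(n)$. ∎

## 5. A robust Lyapunov functional

Fix $\varepsilon\in(0,\frac12)$ until the end of Section 7, and set
$$\sigma=\frac{\varepsilon}{2K},\qquad\Lambda=\frac K\varepsilon,\qquad\beta=\frac1{1+\sigma/2},\qquad s_0=\frac{\varepsilon}{1+2\Lambda}\Bigl(\beta-\frac1{1+\sigma}\Bigr)>0 .$$
Let $M=\operatorname{diag}\bigl(1/(1-x_i)\bigr)-A$. By (1), this matrix is a Laplacian after a change of variables:
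$$\langle u,Mu\rangle=\frac12\sum_{i,j}a_{ij}x_ix_j\Bigl(\frac{u_i}{x_i}-\frac{u_j}{x_j}\Bigr)^2\ge0,\qquad Mx=0 .$$

For $u\in[0,1)$ and $z\in[0,1]$ define
$$S(u,z)=\int_0^{u\wedge z}\log\frac{1-r}{1-u}\,dr .$$
This function is continuously differentiable, with
$$\partial_zS=\log\frac{1-u\wedge z}{1-u},\qquad\partial_uS=\frac{u\wedge z}{1-u},\qquad S(u,1)=\varphi(u).$$

The function $\sum_iS(x_i,z_i)$ would suffice if the force of infection were exactly $Az$. We will know that force only up to a small additive error, which could accumulate over long times. To absorb it, we let the reference profile depend on $z$. Define
$$J(u,z)=\sum_iS(u_i,z_i)-\varepsilon\sum_iu_i-\Lambda\langle u,Mu\rangle,\qquad\Psi(z)=\max_{0\le u\le(1-\varepsilon)x}J(u,z).$$
Taking $u=(1-\varepsilon)x$ and using $\varphi'\le K$ on $[0,x_i]$ gives the first of the following bounds. The second follows from $\partial_zS\le\log(K+1)$:
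$$\Psi(\mathbf 1)\ge\mathcal V-(K+1)\varepsilon n,\qquad\Psi(z)\le K\sum_iz_i .\tag{4}$$

**Lemma 5.1.** *Let $z\in[0,1]^n$ and let $u$ attain the maximum defining $\Psi(z)$. Put $v=u\wedge z$ and $g=u-v$. Then*
$$\sum_ig_i\Bigl(\beta(Az)_i-s_0-\frac{v_i}{1-u_i}\Bigr)\ge0 .$$

*Proof.* We first show that
$$(Au)_i\ge(1+\sigma)\frac{u_i}{1-u_i}\quad\text{for all }i.\tag{5}$$
This is clear if $u_i=0$. Otherwise $u_i$ can be decreased, so $\partial J/\partial u_i\ge0$. Therefore
$$\frac{u_i}{1-x_i}-(Au)_i=(Mu)_i\le\frac1{2\Lambda}\frac{u_i}{1-u_i}=\sigma\frac{u_i}{1-u_i}.$$
Since $u_i\le(1-\varepsilon)x_i$, we have $(1-u_i)/(1-x_i)\ge1+\varepsilon h_i\ge1+2\sigma$. This proves (5).

Put $B=\langle g,Av\rangle$ and $B'=\sum_ig_iv_i/(1-u_i)$. Write $v_i=\theta_iu_i$ with $\theta_i\in[0,1]$. Symmetrizing and using (5),
$$B=\frac12\sum_{i,j}a_{ij}u_iu_j\bigl[\theta_i(1-\theta_i)+\theta_j(1-\theta_j)+(\theta_i-\theta_j)^2\bigr]\ge(1+\sigma)B'.\tag{6}$$

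Next compare $u$ with the competitor $v$. If $g_i>0$, then $v_i=z_i$ and
$$S(u_i,z_i)-S(v_i,z_i)=v_i\log\frac{1-v_i}{1-u_i}\le\frac{g_iv_i}{1-u_i}.$$
Also,
$$\langle v,Mv\rangle-\langle u,Mu\rangle=-2\langle g,Mv\rangle-\langle g,Mg\rangle\le2B .$$
So $J(u,z)\ge J(v,z)$ implies
$$\varepsilon\sum_ig_i\le B'+2\Lambda B\le(1+2\Lambda)B.\tag{7}$$
Since $Az\ge Av$, inequalities (6) and (7) bound the sum in the statement below by
$$B\Bigl(\beta-\frac{s_0(1+2\Lambda)}{\varepsilon}-\frac1{1+\sigma}\Bigr)=0 .\qquad∎$$

## 6. Extinction in polynomial time

The *weak process* is the SIS process with matrix $\beta A$. Denote its extinction time from $V$ by $T_\beta$.

**Proposition 6.1.** *There is a constant $C$, depending only on $K$, such that for every fixed $p>0$,*
$$\mathbb P(T_\beta\le n^p)\le\exp\bigl(-\mathcal V+C\varepsilon n+o(n)\bigr).$$

We will show that every realization that dies early has a large likelihood ratio under one of $e^{o(n)}$ product measures. The search for that measure is a multiplicative-weights procedure in the spirit of [15]. The reduction to few product measures is the guiding idea of nonlinear large deviations [16].

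### 6.1. Independent vertices in a prescribed field

Put $s=s_0/2$, $\Delta=s_0/(8K^2)$ and $k_*=\lceil n^p/\Delta\rceil$. The *slots* are the intervals $(k\Delta,(k+1)\Delta]$ with $0\le k\le k_*$. Let $t_*=(k_*+1)\Delta$.

In this section we build the weak process from independent randomness $\omega_i$ at each vertex. The variable $\omega_i$ consists of recovery points at rate $1$ on $[0,t_*]$ and a unit-intensity Poisson process on $[0,t_*]\times[0,K]$. A point $(t,y)$ of the latter infects $i$ if $y<\beta(A\eta_{t-})_i$. Let $P$ be the law of $\omega=(\omega_i)$.

Let $Q$ be a product measure over vertices with bounded density with respect to $P$. We define deterministic numbers $f_{i,k}$ and processes $\zeta_i$ slot by slot, starting from $\zeta(0)=\mathbf 1$. Put
$$Y_{j,k}=\mathbf 1\{\zeta_j(k\Delta)=1\text{ and }j\text{ has no recovery point in slot }k\},$$
$$m_{j,k}=\mathbb E_QY_{j,k},\qquad f_{i,k}=\bigl(\beta(Am_{\cdot,k})_i-s\bigr)_+ .$$
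During slot $k$, the process $\zeta_i$ is set to $0$ at its recovery points and to $1$ at its points $(t,y)$ with $y<f_{i,k}$. Thus $\zeta_i$ depends only on $Q$ and $\omega_i$.

Say that $Q$ *fits* $\omega$ if $\beta(AY_{\cdot,k})_i\ge f_{i,k}$ for all $i$ and $k$. Say that $Q$ is *lethal* if $f_{i,k_*}=0$ for all $i$.

**Lemma 6.2.** *If $Q$ fits $\omega$ and $T_\beta(\omega)\le n^p$, then $Q$ is lethal.*

*Proof.* Suppose $\eta\ge\zeta$ at time $k\Delta$. Every $j$ with $Y_{j,k}=1$ then belongs to $\eta$ throughout slot $k$. So $\beta(A\eta)_i\ge f_{i,k}$ during that slot, and $\eta\ge\zeta$ persists. By induction $\zeta(k_*\Delta)=0$. Hence $Y_{\cdot,k_*}=0$, and the fit forces $f_{\cdot,k_*}=0$. ∎

**Lemma 6.3.** *If $Q$ is lethal, then $\mathsf H(Q)\ge\mathcal V-C\varepsilon n$, where $C$ depends only on $K$.*

*Proof.* Let $z_i(t)=\mathbb E_Q\zeta_i(t)$, and write $f_i(t)=f_{i,k}$ on slot $k$. The function $z$ is Lipschitz because $dQ/dP$ is bounded. Choose measurably a maximizer $u(t)$ of $J(\cdot,z(t))$. Define $v(t),g(t)$ as in Lemma 5.1, and put $q_i(t)=-\partial_zS(u_i(t),z_i(t))$.

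The function $\Psi(z(\cdot))$ is Lipschitz. It dominates $J(u(t),z(\cdot))$, with equality at $t$. Its derivative is therefore $-\sum_iq_i\dot z_i$ almost everywhere.

Under $P$, the $\zeta_i$ are independent two-state Markov chains. So $\mathbb E_Pe^F=1$ for
$$F=\sum_i\int_0^{t_*}q_i\,d\zeta_i-\sum_i\int_0^{t_*}\bigl[f_i(1-\zeta_i)(e^{q_i}-1)+\zeta_i(e^{-q_i}-1)\bigr]dt .$$
Moreover,
$$(1-z_i)(e^{q_i}-1)=-g_i,\qquad z_i(e^{-q_i}-1)=\frac{g_iv_i}{1-u_i}.$$
Hence (3) gives
$$\mathsf H(Q)\ge\Psi(\mathbf 1)-\Psi(z(t_*))+\int_0^{t_*}\sum_ig_i\Bigl(f_i-\frac{v_i}{1-u_i}\Bigr)dt.\tag{8}$$

Let $H_{j,k}$ be the relative entropy of the part of $\omega_j$ in slot $k$. Then $\sum_{j,k}H_{j,k}\le\mathsf H(Q)$. Apply (3) to the indicator that $\omega_j$ has a point in this slot. The $Q$-probability of that event is at most
$$H_{j,k}+(e-1)(K+1)\Delta\le H_{j,k}+4K\Delta .$$
If there is no such point, then $\zeta_j=Y_{j,k}$ throughout the slot. It follows that $z_j(t)\le m_{j,k}+H_{j,k}+4K\Delta$ on slot $k$. Since $s+4K^2\Delta=s_0$,
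$$f_i(t)\ge\beta(Az(t))_i-s_0-(AH_{\cdot,k})_i .$$
By Lemma 5.1 and $0\le g_i\le1$, the integral in (8) is at least $-K\Delta\,\mathsf H(Q)$.

Since $Q$ is lethal, $\zeta$ has no infections in the last slot. Thus $z(t_*)=m_{\cdot,k_*}$ and $\beta(Az(t_*))_i\le s$ for all $i$. Summing over $i$ and using $R_j\ge1/K$ gives $\sum_jz_j(t_*)\le2Ksn$. By (4) and (8),
$$(1+K\Delta)\,\mathsf H(Q)\ge\mathcal V-(K+1)\varepsilon n-2K^2sn .$$
The claim follows because $s,\Delta\le\varepsilon$ and $\mathcal V\le Kn$. ∎

### 6.2. Finding a measure that fits

*Proof of Proposition 6.1.* A *test* is a function of the form
$$\chi(\omega)=a_*^{-1}\sum_ja_{ij}\mathbf 1_{E_j}(\omega_j),$$
where $i$ is a vertex and the $E_j$ are events. For any product measure $Q$, Hoeffding's lemma gives
$$\log\mathbb E_Qe^{\pm\lambda(\chi-\mathbb E_Q\chi)}\le\frac{\lambda^2K}{8a_*}.$$
Take $\lambda=2s/K$. The right side is then $G:=s^2/(2Ka_*)$, and $\lambda s/a_*=4G$.

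For a finite list $L$ of tests, let $Q_L$ be the probability measure with density proportional to $\exp(-\lambda\sum_{\chi\in L}\chi)$. It is a product measure. Write $\ell_L=\log(dQ_L/dP)$. Given $\omega$, start with the empty list and repeat the following step.

1. If some $\chi\in L$ has $\chi(\omega)>\mathbb E_{Q_L}\chi$, remove it.
2. Otherwise, if $Q_L$ fails to fit $\omega$ at some pair $(i,k)$, append $\chi=a_*^{-1}(AY_{\cdot,k})_i$, with $Y$ defined from the current $Q_L$.
3. Otherwise stop.

A removal changes $\ell_L(\omega)$ by
$$\lambda\chi(\omega)-\log\mathbb E_{Q_L}e^{\lambda\chi}\ge-G .$$
At an insertion we have $f_{i,k}>0$, so $\chi(\omega)\le\mathbb E_{Q_L}\chi-s/a_*$. The change is then
$$-\lambda\chi(\omega)-\log\mathbb E_{Q_L}e^{-\lambda\chi}\ge3G .$$
Removals never outnumber insertions. After $m$ moves, therefore, $\ell_L(\omega)\ge mG$.

Interrupt the procedure after $m_*=\lceil Kn/G\rceil=O(na_*)$ moves. If it gets that far, then $\ell_L(\omega)\ge Kn\ge\mathcal V$. If it stops earlier, then $Q_L$ fits $\omega$ and $\chi(\omega)\le\mathbb E_{Q_L}\chi$ for all $\chi\in L$. The latter inequalities imply
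$$\ell_L(\omega)\ge\mathbb E_{Q_L}\ell_L=\mathsf H(Q_L).$$
By Lemmas 6.2 and 6.3, in both cases the event $\{T_\beta\le n^p\}$ forces $\ell_L(\omega)\ge\mathcal V-C\varepsilon n$ for the final list.

Given the current list, a move is specified by a pair $(i,k)$ or by a position in the list. No other information about $\omega$ is needed to reconstruct the next list. The final list thus belongs to a deterministic family of size at most
$$\bigl(n(k_*+1)+m_*+1\bigr)^{m_*}=\exp\bigl(O(na_*\log n)\bigr)=e^{o(n)}.$$
For each fixed list, Markov's inequality gives $P(\ell_L\ge b)\le e^{-b}$. A union bound finishes the proof. ∎

## 7. Random walks and exponential survival

So far connectivity has not been used. It is needed to prevent different communities from losing the infection one at a time.

### 7.1. A random walk inside the epidemic

**Lemma 7.1.** *Let $t_1=2n^{K+3}$. There is a constant $C'$ such that, for large $n$, the weak process started from any nonempty set satisfies $\mathbb P(j\in\eta_{t_1})\ge n^{-C'}$ for every $j$.*

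*Proof.* Put $c=1/(8K)$ and $r_i=\beta/(1-x_i)$, so that $1+4c\le r_i\le K+1$. Let $b=(1+3c)/(1+4c)$. For $U\subset V$ write
$$X=\sum_{i\in U}x_i,\qquad w_i=\beta\sum_{k\in U}a_{ik}.$$
Let $N=C_1\log n$, where the constant $C_1$ is chosen below. If $X\le2N$, then $|U|=O(\log n)$, and so $w_i=o(1)$ uniformly.

By monotonicity we may start from one vertex. While $X<N$, the total infection rate is at least $\beta|U|(1/K-o(1))$ and the total recovery rate is $|U|$. With probability bounded below, the next jump is an infection and occurs within one unit of time. So with probability $n^{-O(1)}$ the process reaches a set with $X\in[N,N+1]$ in time $O(\log n)$.

From that set, run an auxiliary process $U_t$ until the time $\vartheta$ at which $X$ leaves $(N/2,3N/2)$. Put $\kappa=-c$ if $X\le N$, and $\kappa=c$ otherwise. A vertex $i\notin U$ is added, and a vertex $i\in U$ is removed, at the respective rates
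$$\frac{X+x_i}{X}\,bw_i\qquad\text{and}\qquad d_i=\frac{X-x_i}{X}\,(br_i-bw_i+\kappa).$$
For large $n$ the first rate is at most $w_i$ and the second is at least $1$. Thus $U_t$ can be coupled inside the weak process.

Let $\mathcal A$ be the generator of $U_t$, and let $\mu_U(i)=x_i\mathbf 1_U(i)/X$. For $i\notin U$ we have $\mathcal A\mu(i)=bx_iw_i/X$. For $i\in U$, summing over all jumps gives
$$\mathcal A\mu(i)=-\mu(i)\frac{d_iX}{X-x_i}+\mu(i)\Bigl(\sum_{k\in U}\frac{d_kx_k}{X-x_k}-\sum_{k\notin U}\frac{bw_kx_k}{X}\Bigr).$$
Both cases have the form $\mathcal A\mu=\mu\mathcal G+\gamma(U)\mu$, where $\gamma(U)$ is a scalar and
$$\mathcal G_{ki}=b\beta a_{ki}\frac{x_i}{x_k}\quad(k\ne i),\qquad\mathcal G_{ii}=-br_i .$$
By (1), the rows of $\mathcal G$ sum to zero. Since $\mu$ always has total mass $1$, it follows that $\gamma(U)=0$. Hence $\mathcal A\mu=\mu\mathcal G$ exactly.

The walk generated by $\mathcal G$ is irreducible. It is reversible for $\pi_i\propto x_i^2$, and $\pi_i\ge1/(K^2n)$. Its nonzero edge flows $\pi_k\mathcal G_{ki}$ are at least a constant times $n^{-K-1}$. Cauchy–Schwarz along a path shows that its spectral gap is at least a constant times $n^{-K-2}$. So $e^{t\mathcal G}(k,j)\ge\pi_j/2$ for all $k,j$ and all $t\ge t_1/2$. Stop the $[0,1]$-valued martingale $(\mu_{U_r}e^{(t-r)\mathcal G})(j)$ at $r=\vartheta\wedge t$ to obtain
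$$\mathbb P(j\in U_t,\ \vartheta>t)\ge\pi_j/2-\mathbb P(\vartheta\le t)\qquad(t\ge t_1/2).\tag{9}$$

It remains to bound $\vartheta$. The identity $\sum_ix_iw_i=\sum_{i\in U}r_ix_i$ gives $\mathcal AX=-\kappa X+o(X)$. The jumps of $X$ have size at most $1$ and total rate $O(X)$. By Taylor's formula there is a constant $\xi\in(0,1)$, independent of $C_1$, such that $\mathcal A\cosh(\xi(X-N))\le X$ for large $n$. Consequently
$$\mathbb P(\vartheta\le t_1)\le\frac{2+2Nt_1}{\cosh(\xi N/2)}\le n^{-2}$$
if $C_1$ is large enough. Apply (9) with $t$ equal to the time remaining after the initial growth. ∎

### 7.2. Joining surviving paths

Put $\alpha=\sqrt\beta$. In the construction of the weak process by marks and arrows, erase each mark independently with probability $1-\alpha$, and add independent *extra* arrows at rates $(\alpha-\beta)a_{ij}$. Call the resulting paths *strong*. They define the original SIS process run at speed $\alpha$. Every weak path is strong.

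**Lemma 7.2.** *There are a constant $p$ and a time $1\le t\le n^p$ with the following property for large $n$. For every $U\subset V$ and $j\in V$, the probability that all three events below occur is at most $e^{-2Kn}$:*

- *a weak path joins $U\times\{0\}$ to time $t$;*
- *a weak path joins time $0$ to $(j,t)$;*
- *no strong path joins $U\times\{0\}$ to $(j,t)$.*

*Proof.* Let $t=mt_1$ with $m$ an integer. Let $\mathcal C\subset V\times[0,t]$ be the set of points joined to $(j,t)$ by a weak path. Exploring $\mathcal C$ backward in time reveals only the marks in its closure and the weak arrows whose tips lie in it. Conditionally on $\mathcal C$, the other marks and weak arrows are still Poisson. The erasures and extra arrows are independent of all this. We may assume that every time slice of $\mathcal C$ is nonempty and that $\mathcal C$ misses $U\times\{0\}$.

Let $\eta^\circ$ be the weak process from $U$, confined to the complement of $\mathcal C$. On the event in the statement it equals the weak process from $U$, and so it survives.

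Introduce *trial* arrows with tips in $\mathcal C$ at rates $\beta a_{ik}$. Couple them so that each is, independently with probability $1-\alpha$, one of the extra arrows. This is possible because $(1-\alpha)\beta\le\alpha-\beta$. An *attempt* occurs when a trial arrow leaves a vertex of $\eta^\circ$, or when a vertex of $\eta^\circ$ reaches the lower end of an interval of $\mathcal C$. Such a lower end is a recovery mark. The attempt *succeeds* if the arrow is extra or the mark is erased. This has conditional probability $1-\alpha$, and it produces a strong path to $(j,t)$.

Consider one of the $m$ windows of length $t_1$, and suppose $\eta^\circ$ is nonempty at its start. The marks and arrows outside $\mathcal C$, the trial arrows, and fresh marks inside $\mathcal C$ define an unconditioned weak process from that state. This process agrees with $\eta^\circ$ until the first attempt, and it cannot enter $\mathcal C$ before then. By Lemma 7.1 it meets $\mathcal C$ at the end of the window with probability at least $n^{-C'}$.

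So each such window contains a success with conditional probability at least $(1-\alpha)n^{-C'}$. The probability in the statement is at most $(1-(1-\alpha)n^{-C'})^m$. Take $m=\lceil n^{C'+2}\rceil$. ∎

*Proof of Theorem 2.2.* The upper bounds on $\mathbb ET$ are Propositions 4.1 and 4.2. Markov's inequality transfers them to $T$.

For the lower bound we use a restart argument of the kind used in [8, 9]. Take $t$ from Lemma 7.2. Let $Z_k$ be the set of endpoints at time $kt$ of weak paths starting at time $(k-1)t$. Call step $k\ge1$ *good* if a weak path crosses $[(k-1)t,(k+1)t]$ and every point of $Z_{k+1}\times\{(k+1)t\}$ is reached by a strong path from $Z_k\times\{kt\}$.

The set $Z_k$ is independent of the construction after time $kt$. By Proposition 6.1 and Lemma 7.2, a step fails to be good with probability at most
$$\mathbb P(T_\beta\le2t)+ne^{-2Kn}\le\exp\bigl(-\mathcal V+C\varepsilon n+o(n)\bigr).$$
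The strong process from $V$ contains $Z_1$ at time $t$. If steps $1,\dots,k$ are good, it contains the nonempty set $Z_{k+1}$ at time $(k+1)t$. A union bound over the steps shows that $\log T\ge\mathcal V-(C+1)\varepsilon n$ with probability tending to $1$. Since $\varepsilon$ was arbitrary, the lower bounds for $T$ and $\mathbb ET$ follow. ∎

## 8. Hierarchical community structure and its impact on the lifetime of epidemics

### 8.1. Collapse to the degrees

The endemic equilibrium is the positive fixed point of the increasing map $z_i\mapsto(Az)_i/(1+(Az)_i)$. It therefore lies above every positive subsolution and below every positive supersolution of this map.

**Theorem 8.1.** *Assume conditions 1 and 2 of Definition 2.1, and suppose $R_i\ge1+1/K$ for all $i$. Then, with $C$ depending only on $K$,*
$$\Bigl|\log\mathbb ET-\sum_iI(R_i)\Bigr|\le C\sqrt{n\,\mathcal E(R)}+o(n).$$

*Proof.* The constant vector $1/(K+1)$ is a subsolution, so the sequence is $(K+1)$-admissible. Put $y_i=1-1/R_i$ and $\mathbf L=\operatorname{diag}(R)-A$. By (1),
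$$(\mathbf Lx)_i=x_i\Bigl(\frac1{1-y_i}-\frac1{1-x_i}\Bigr).$$
Taking the inner product with $x-y$ gives
$$\mathcal E(x)+\frac{\|x-y\|_2^2}{K+1}\le\langle y,\mathbf Lx\rangle\le\sqrt{\mathcal E(x)\mathcal E(y)}.$$
Both terms on the left are therefore at most $\mathcal E(y)\le\mathcal E(R)$. It follows that $|\mathcal V-\sum_iI(R_i)|=O(\sqrt{n\mathcal E(R)})$ and $\mathcal E(h)=O(\mathcal E(R))$. Since $\mathcal E(R)=O(n)$, Theorem 2.2 gives the claim. ∎

Thus, when most contacts join vertices of nearly equal degree, the exponent depends on the degrees alone. This is an epidemic counterpart of the collapse of hitting times in [1].

### 8.2. Ultrametric graphons

Following [1], take a finite tree of nested intervals with root $[0,1]$, and numbers $w_J\in(0,1]$ attached to its intervals. Let $W(a,b)=w_J$, where $J$ is the smallest interval of the tree containing $a$ and $b$. Put
$$\nu(J)=\sum_{J'\supseteq J}|J'|\,(w_{J'}-w_{F(J')}),$$
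where $F(J')$ is the parent of $J'$ and $w_{F([0,1])}=0$. For a finest interval $J$, the number $\nu(J)$ is the degree of $W$ on $J$.

For any other interval $J$, let $E_J$ be the orthogonal projector onto the mean-zero functions supported in $J$ and constant on its children. The Laplacian of $W$, taken positive semidefinite, acts on this space by $\nu(J)$ [1].

Place $(|J|+o(1))n$ vertices in each finest interval $J$. Join pairs independently with probabilities $\varrho_nW$, where $\varrho_n\le1$ and $n\varrho_n/\log n\to\infty$. Give each edge the rate $\tau/(n\varrho_n)$. The case $\varrho_n=1$ is the model of [1]. Assume that the top eigenvalue of $\tau W$ exceeds $1$, and let $x^*$ be the positive step function satisfying
$$h^*:=\tau Wx^*=\frac{x^*}{1-x^*}.$$

**Theorem 8.2.** *With probability tending to $1$,*
$$\int_0^1\varphi(x^*)-o(1)\le\frac{\log T}{n}\le\min\Bigl\{\int_0^1-\log\bigl(1-(x^*)^2\bigr),\ \int_0^1\varphi(x^*)+8K^3\tau\sum_J\nu(J)\|E_Jh^*\|_2^2\Bigr\}+o(1).$$
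*Here $K$ is any constant larger than $1/\min x^*$ and than the maximum degree of $\tau W$. If $\tau\nu(J)=R$ on all finest intervals, then $n^{-1}\log T\to I(R)$ in probability, whatever the tree.*

*Proof.* With probability tending to $1$ the graph is connected, since it contains an Erdős–Rényi graph of mean degree much larger than $\log n$. By Chernoff's bound, every vertex has $1+o(1)$ times its expected number of neighbours in each finest interval. For each small fixed $\delta>0$, the vectors $(1-\delta)x^*$ and $(1+\delta)x^*$ are then a subsolution and a supersolution.

So the equilibrium of the sampled graph converges uniformly to $x^*$, and the graphs are $K$-admissible. Moreover,
$$\frac{\mathcal E(h)}n\to\frac\tau2\iint W(a,b)\bigl(h^*(a)-h^*(b)\bigr)^2\,da\,db=\tau\sum_J\nu(J)\|E_Jh^*\|_2^2 .$$
Apply Theorem 2.2 conditionally on the graph. ∎

Let $\rho_\infty=\int x^*$ be the endemic prevalence. Since $\varphi$ is strictly convex, the lower bound is at least $\varphi(\rho_\infty)$, with equality only if $x^*$ is constant. Among all hierarchies with a given prevalence, those with constant degree are therefore exactly the ones with the smallest lifetime exponent.

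**Example 8.3 (Global and targeted intervention).** Take two communities of equal size, with total rate $\kappa$ from each vertex to the other community. Suppose an intervention lowers the internal rates until the total rates in the two communities are $R-\delta>1$ and $R+\delta$. Its cost, measured in removed contacts, does not depend on $\delta$. The top eigenvalue is smallest at $\delta=0$, which agrees with the recommendation of global cooperation in [1].

By Theorem 8.1, the lifetime exponent is
$$\tfrac12\bigl(I(R-\delta)+I(R+\delta)\bigr)+O(\sqrt\kappa).$$
Now $I''(R)=(2-R)/R^3$. Fix a small $\delta>0$ and then take $\kappa$ small. If $R<2$, the even allocation gives the shorter epidemic. If $R>2$, the uneven allocation shortens it by a factor exponential in $n$, even though the original network may be perfectly homogeneous.

### 8.3. Sharpness

Regular graphs attain the lower bound of Theorem 2.2. Networks with a small core approach the first upper bound.

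**Proposition 8.4.** *Fix $b>0$ and put $\bar x=b/(1+b)$. For rational $\mu\in(0,b^2)$, join each of $m$ peripheral vertices to each of $\mu m$ core vertices at rate $b/(\mu m)$. These networks are admissible. As $m\to\infty$ and then $\mu\to0$,*
$$\frac{\log\mathbb ET}{n}\to-\log(1-\bar x^2),\qquad\frac{\mathcal V}{n}\to\varphi(\bar x).$$
*The ratio of these limits tends to $2$ as $b\to0$.*

*Proof.* The equilibrium equals $(b^2-\mu)/(b(1+b))$ on the periphery and $(b^2-\mu)/(b(b+\mu))$ on the core. The core contributes $O(\mu\log(1/\mu))\,n$ to both sums in Theorem 2.2. It remains to prove the lower bound on $\mathbb ET$.

Let $z$ and $u$ be the infected fractions of the periphery and the core. Fix a small $\delta>0$ and put
$$\psi(z)=\log\min\Bigl\{1+b,\ \frac{b(1-z)}z\Bigr\},\qquad F=\exp\Bigl(-m(1-\delta)\int_0^z\psi-L\mu mu\Bigr).$$
With $q=(1-\delta)\psi(z)$, the drift of $F$ divided by $mF$ is
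$$bu(1-z)(e^{-q}-1)+z(e^q-1)+bz(1-u)(e^{-L}-1)+\mu u(e^L-1)+o(1).$$
Apart from the error term, this is affine in $u$. Its values at $u=0$ and $u=1$ are
$$z(e^q-1-b+be^{-L})\qquad\text{and}\qquad(1-e^{-q})\bigl(ze^q-b(1-z)\bigr)+\mu(e^L-1).$$
Both are uniformly negative for $z\in[\delta,\bar x-\delta]$ if we take $L$ large and then $\mu$ small. So $F$ is a supermartingale in this strip.

Starting from $z=\bar x-2\delta+O(1/m)$, the probability of leaving the strip at its lower end is therefore at most
$$\exp\Bigl(-m(1-\delta)\int_\delta^{\bar x-2\delta}\psi+L\mu m+O(1)\Bigr).$$
Extinction requires such an exit. Each attempt uses at least one jump, and the total jump rate is $O(m)$. Hence
$$\liminf_{m\to\infty}\frac{\log\mathbb ET}m\ge(1-\delta)\int_\delta^{\bar x-2\delta}\psi-L\mu .$$
Let $\mu\to0$ and then $\delta\to0$. Splitting the integral at $z=b/(1+2b)$ gives
$$\int_0^{\bar x}\psi=\log\frac{(1+b)^2}{1+2b}=-\log(1-\bar x^2).\qquad∎$$
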